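\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rk}{\operatorname{rank}}

\title{\bf Characterization of gamma and extended gamma mixture populations by the sample Gini coefficient and the mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a finite gamma mixture with a common rate, the joint law of the sample Gini coefficient and the sample mean is a finite linear combination of product measures. We determine all populations on $(0,\infty)$ with this property, assuming neither a density nor moments. For an i.i.d.\ sample of any one size $n\geqslant2$, it holds if and only if the population has finite support or has a density $e^{-\lambda x}\sum_\alpha x^{\alpha-1}p_\alpha(\log x)$, with finitely many complex shapes $\alpha$ and polynomials $p_\alpha$. The same is true for every linear order-statistic index with nondecreasing weights whose last weight is strictly the largest. We also prove that a continuous, scale-invariant, Schur-convex index that is minimal only at equality is independent of the sample mean only in gamma and degenerate populations. As an application, we find exactly when a family of indices containing the Gini coefficient admits a bias formula with finitely many terms.
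\end{abstract}

\section{Introduction}

The Gini coefficient $G=\E|X_1-X_2|/[2\E(X_1)]$ is a standard summary of income inequality. It is often computed from small samples, where its estimators are in general biased \citep{Deltas2003}. For independent, identically distributed (i.i.d.) positive observations, the usual estimator is
\begin{align}\label{eq:gini}
\widehat G_n=\frac{1}{(n-1)S}\sum_{1\leqslant i<j\leqslant n}|X_i-X_j|,
\qquad S=\sum_{i=1}^nX_i .
\end{align}
\cite{Baydil2025} found that $\widehat G_n$ is unbiased in gamma populations. \cite{Shih2025} traced this to the independence between a gamma total and its shares.

Heterogeneous populations are better described by gamma mixtures \citep{Chotikapanich2008}. For mixtures with a common rate, \cite{VilaSaulo2025} obtained a finite expression for the bias of $\widehat G_n$, and \cite{VSQ2026} and \cite{VilaQuintino2026} treated other indices. The last paper isolates the mechanism: given the class labels, the total is independent of the shares. In particular, the joint law of $\widehat G_n$ and $S$ is a finite sum of product measures, or has \emph{finite rank}. This raises the question of how far the mechanism reaches. Does it survive unequal rates? Does any other income model have it?

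The classical answers concern rank one, that is, independence. \cite{Lukacs1955} characterized the gamma law by the independence of the total and the shares. With densities, this hypothesis is a pointwise functional equation \citep{Ger2011}. Finite-rank versions of the analogous equation for sums and differences were studied by \cite{RochbergRubel1992} and \cite{Illarionov2018}, among others. For $n\geqslant3$, however, one index carries much less information than the vector of shares, and it yields only a nonlinear integral equation. Building on a theorem of \cite{Anosov1964}, \cite{HwangHu1999,HwangHu2000} and \cite{LinStoyanov2022} proved that independence of the mean and a statistic such as the coefficient of variation or the Gini coefficient forces a gamma law. These results assume a density, which in the last paper is positive and continuous.

In this paper, we solve the problem for the Gini coefficient at every finite rank, with no regularity assumption. For any one sample size $n\geqslant2$, the pair $(\widehat G_n,S)$ has finite rank exactly when the population has finite support or is a common-rate gamma mixture in an extended sense, which allows complex shapes and weights and logarithmic factors (Theorem \ref{thm:main}). The theorem covers the linear order-statistic indices of Definition \ref{def:index}. Its proof uses both ends of the range of the index. Samples close to complete inequality force a density that solves a linear differential equation. Samples close to equality then restrict the growth of that solution in the complex domain. At rank one, we remove the density assumption from the earlier characterizations and extend them to all continuous, scale-invariant, Schur-convex indices that are minimal only at equality (Theorem \ref{thm:one}).

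The paper is arranged as follows. In Section \ref{sec:prelim}, we give the definitions and analyze the two ends of the range. In Section \ref{sec:main}, we prove the characterization. In Section \ref{sec:one}, we treat independence for general indices. In Section \ref{sec:appl}, we apply the results to bias formulas and to the number of income classes. Section \ref{sec:concl} contains concluding remarks.

\section{Preliminary results and some definitions}\label{sec:prelim}

Throughout, $n\geqslant2$ is fixed and $X_1,\ldots,X_n$ are i.i.d.\ with an arbitrary law $F$ on $(0,\infty)$. We write $X_{1:n}\leqslant\cdots\leqslant X_{n:n}$ for the order statistics, $\overline X=S/n$, and $X_j=\overline X(1+W_j)$. The vector $\boldsymbol W$ lies in $H=\{v\in\R^n:\sum_jv_j=0\}$. If $F$ has a density $f$, then the density of $(\overline X,\boldsymbol W)$ is a constant multiple of
\begin{align}\label{eq:joint}
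x^{n-1}\prod_{j=1}^nf(x(1+v_j)),\qquad x>0,\quad v\in H,\quad \min_j v_j>-1 .
\end{align}

\begin{definition}\label{def:index}
In this paper, a \emph{linear order-statistic index} is a statistic
\begin{align*}
\widehat I=\frac1S\sum_{i=1}^na_iX_{i:n},
\qquad a_1\leqslant\cdots\leqslant a_{n-1}<a_n,\qquad \sum_{i=1}^na_i=0 .
\end{align*}
\end{definition}

The choice $a_i=(2i-n-1)/(n-1)$ gives \eqref{eq:gini}. Other examples are the relative range and the estimator of the $m$th Gini index, whose weights are proportional to $\binom{i-1}{m-1}-\binom{n-i}{m-1}$. See \cite{VilaSaulo2026} for indices of this type.

\begin{definition}\label{def:rank}
For random variables $\xi$ and $\eta$, we denote by $\rk(\xi,\eta)$ the dimension of the space of measures $\E[\varphi(\xi)\one_{\{\eta\in\cdot\}}]$, where $\varphi$ ranges over the bounded complex Borel functions.
\end{definition}

This is the rank of the bilinear form $(\varphi,\psi)\mapsto\E[\varphi(\xi)\psi(\eta)]$. It equals one exactly when $\xi$ and $\eta$ are independent, and it is finite exactly when their joint law is a finite linear combination of product measures. It is at most $r$ if they are conditionally independent given a variable with $r$ values.

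\begin{definition}\label{def:egm}
The law $F$ is an \emph{extended gamma mixture} if it has a density
\begin{align}\label{eq:egm}
f(x)=e^{-\lambda x}\sum_{\alpha\in\mathcal A}x^{\alpha-1}p_\alpha(\log x),\qquad x>0,
\end{align}
where $\lambda>0$, $\mathcal A$ is a finite subset of $\{\alpha\in\C:\operatorname{Re}\alpha>0\}$, and the $p_\alpha$ are nonzero complex polynomials. The mixture is \emph{ordinary} if the shapes $\alpha$ are real and the $p_\alpha$ are positive constants.
\end{definition}

\begin{example}\label{ex:suff}
Ordinary mixtures are the populations of \cite{VilaSaulo2025}. Further extended mixtures arise by multiplying a gamma density by $(1-x)^2$, $(\log x)^2$ or $2+\cos(\log x)$ and normalizing. For any density \eqref{eq:egm}, the exponential factors in \eqref{eq:joint} combine to $e^{-n\lambda x}$. Expanding the other factors gives a finite sum of products of an integrable function of $x$ and an integrable function of $v$. Hence $\rk(\widehat I,S)<\infty$.
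\end{example}

For the remainder of this section, we assume that
\begin{align}\label{eq:hyp}
r=\rk(\widehat I,S)<\infty\quad\text{and}\quad F\text{ has infinite support}.
\end{align}
Put $b_i=a_n-a_i$, so that $b_1\geqslant\cdots\geqslant b_{n-1}>0$, and let
\begin{align*}
U=a_n-\widehat I=\frac1S\sum_{i=1}^{n-1}b_iX_{i:n}.
\end{align*}
Small values of $U$ correspond to samples in which one observation holds nearly the whole total.

\begin{lemma}\label{lem:support}
Under \eqref{eq:hyp}, the closed support $K\subset[0,\infty)$ of $F$ contains $0$ and is unbounded.
\end{lemma}

\begin{proof}
Let $\Sigma$ be the support of $(S,U)$ in $(0,\infty)\times\R$. It contains the image of every nonzero point of $K^n$. There cannot be points $(s_k,u_k)\in\Sigma$, $1\leqslant k\leqslant r+1$, with $(s_k,u_l)\notin\Sigma$ for all $k<l$. Indeed, for small neighborhoods $A_k$ of $s_k$ and $A'_l$ of $u_l$, the matrix $[\PP(S\in A_k,U\in A'_l)]$ would be triangular with positive diagonal.

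Suppose that $x_0=\min K>0$. Then $us\geqslant x_0\sum_ib_i$ on $\Sigma$, with equality at the images of $(x_0,\ldots,x_0,y)$, $y\in K$. Any $r+1$ of these images, listed by increasing $s$, form a forbidden configuration. Hence $0\in K$.

Suppose that $x_1=\max K<\infty$. Then $u\geqslant b_{n-1}(1-x_1/s)$ on $\Sigma$, with equality at the images of $(0,\ldots,0,y,x_1)$, $y\in K$. Listing $r+1$ of these by decreasing $s$ gives the same contradiction.
\end{proof}

The next result supplies all the regularity that we need. It uses Landau's theorem \citep[Chapter II, Theorem 5b]{Widder1941}: if the Laplace transform of a positive measure on $[0,\infty)$ has a finite abscissa of convergence, then it has no holomorphic extension to a neighborhood of that real point.

\begin{proposition}\label{prop:ode}
Under \eqref{eq:hyp}, $F$ has a real-analytic density $f$ on $(0,\infty)$, and
\begin{align}\label{eq:ode}
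f^{(d)}(x)+\sum_{j=0}^{d-1}c_j(1/x)f^{(j)}(x)=0
\end{align}
for some $d\geqslant1$ and some complex polynomials $c_0,\ldots,c_{d-1}$.
\end{proposition}

\begin{proof}
\emph{Step 1: separating the largest observation.} Let
\begin{align*}
Y=X_n,\qquad R=\sum_{i=1}^{n-1}X_i,\qquad T=\sum_{i=1}^{n-1}b_iX_{i:n-1},
\end{align*}
where the order statistics are those of $X_1,\ldots,X_{n-1}$. Then $Y$ is independent of $(R,T)$, $S=Y+R$, and $b_{n-1}R\leqslant T\leqslant b_1R$.

Let $0<\delta\leqslant b_{n-1}/2$. On $\{U<\delta\}$ the maximum exceeds $S/2$ and is unique. The event $\{T/S<\delta\}$ is the part of $\{U<\delta\}$ on which this maximum is $X_n$, and there $U=T/S$. So, for $\varphi$ vanishing outside $(0,\delta)$,
\begin{align*}
\E[\varphi(U)\one_{\{S\in\cdot\}}]=n\,\E[\varphi(T/S)\one_{\{S\in\cdot\}}].
\end{align*}
Let $\mathcal V_\delta$ be the space of these measures. It has dimension at most $r$ and shrinks as $\delta$ decreases. We fix $\delta$ so small that $\mathcal V_{\delta'}=\mathcal V_\delta=:\mathcal V$ for all $0<\delta'\leqslant\delta$.

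By Lemma \ref{lem:support}, $\Psi(t)=\PP(T\leqslant t)$ is positive for all $t>0$. The conditional laws of $S$ given $T/S\leqslant\varepsilon$, $0<\varepsilon<\delta$, are probability measures in the finite-dimensional space $\mathcal V$. They are therefore relatively compact in total variation, and there is $A$ such that each gives mass at least $1/2$ to $(0,A]$. Hence
\begin{align*}
\Psi(2A\varepsilon)\,\PP(Y\geqslant2A)\leqslant\PP(T/S\leqslant\varepsilon)\leqslant2\Psi(A\varepsilon).
\end{align*}
Since $Y$ is unbounded, $\Psi(2t)\leqslant C\Psi(t)$ for small $t$. By iteration, $\Psi$ is bounded below near $0$ by a power of $t$, so
\begin{align*}
\beta=\sup\{b\geqslant0:\E(T^{-b})<\infty\}<\infty .
\end{align*}

\emph{Step 2: derivatives of $F$ in $\mathcal V$.} We regard $F$ as a Schwartz distribution on $(0,\infty)$ in the variable $s$, and write $D={\rm d}/{\rm d}s$. We claim that for every integer $i\geqslant0$ there is a nonzero polynomial $P_i$, of degree at most $i$, such that
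\begin{align}\label{eq:Pi}
s^{\beta+i}P_i(D)F\in\mathcal V .
\end{align}
Put $z_j=-\beta-j$ and
\begin{align*}
M_j(z)=\frac{(-1)^j}{j!}\,\E\big[T^zR^j\one_{\{T\leqslant1\}}\big].
\end{align*}
In the variable $-\log T$, the function $(-1)^jM_j$ is the Laplace transform of a positive measure. Its abscissa of convergence is $z_j$, because $R$ and $T$ are comparable.

Let $\psi\in C_c^\infty(0,\infty)$ have integral zero against every element of $\mathcal V$, and put $\psi_z(s)=s^{-z}\psi(s)$. The choice $\varphi(u)=u^z\one_{(0,\delta)}(u)$ gives
\begin{align*}
\E\big[T^z\one_{\{T<\delta S\}}\psi_z(Y+R)\big]=0,\qquad\operatorname{Re}z>0 .
\end{align*}
Replacing the indicator by $\one_{\{T\leqslant1\}}$ changes the left side by an entire function. This is because $T$ stays in a compact subset of $(0,\infty)$ when the indicators differ and $\psi(S)\neq0$. Now expand $\psi_z(Y+R)$ about $Y$ to order $i$. The remainder is $O(R^{i+1})$, uniformly in $Y$ and locally uniformly in $z$. By independence,
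\begin{align}\label{eq:mellin}
\sum_{j=0}^iM_j(z)\,\langle s^{-z}D^jF,\psi\rangle=E_\psi(z),
\end{align}
where $E_\psi$ is holomorphic on $\operatorname{Re}z>z_i-1$. By analytic continuation, \eqref{eq:mellin} holds on $\operatorname{Re}z>z_i$.

If the claim fails, the distributions $s^{-z_i}D^jF$, $0\leqslant j\leqslant i$, are linearly independent modulo $\mathcal V$. We can then choose test functions $\psi^0,\ldots,\psi^i$ as above for which the entire matrix function $[\langle s^{-z}D^jF,\psi^l\rangle]_{l,j}$ is the identity at $z=z_i$. Solving the corresponding equations \eqref{eq:mellin} extends $M_i$ holomorphically to a neighborhood of $z_i$. This contradicts Landau's theorem and proves \eqref{eq:Pi}.

\emph{Step 3: the equation.} Suppose first that the degrees of the $P_i$ are unbounded. Choose $i_0<\cdots<i_r$ along which they strictly increase. By \eqref{eq:Pi}, there is a relation
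\begin{align*}
\sum_{l=0}^k\gamma_l\,s^{i_l}P_{i_l}(D)F=0,\qquad k\leqslant r,\quad\gamma_k\neq0 .
\end{align*}
After division by $s^{i_k}$ and by a constant, this is an equation of the form \eqref{eq:ode} for $F$.

Suppose next that the degrees are at most $d_0$. Consider the $\C[s]$-module of distributions generated by $s^{-\beta}\mathcal V$ and $F,DF,\ldots,D^{d_0}F$. It is finitely generated, so its quotient by its torsion submodule is isomorphic to some $\C[s]^p$. In this quotient, the elements of $s^{-\beta}\mathcal V$ have bounded degree. By \eqref{eq:Pi}, the image of $P_i(D)F$ must be zero for large $i$. For such an $i$, the distribution $P_i(D)F$ is annihilated by a nonzero polynomial, so it is supported on a finite set. Off that set $F$ is smooth, and hence $F$ has finitely many atoms.

Fix $s_0>0$. Since $Y$ and $R$ are independent, on the event $\{S=s_0\}$ the value of $Y$ is almost surely one of the atoms of $F$ smaller than $s_0$. On that event $R$, and therefore $T/S$, is bounded below by a positive constant. As $\mathcal V=\mathcal V_{\delta'}$ for all small $\delta'$, no element of $\mathcal V$ has an atom at $s_0$. Thus the measure in \eqref{eq:Pi} has finite support and no atoms. It follows that $P_i(D)F=0$, which is again of the form \eqref{eq:ode}.

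In both cases $d\geqslant1$, because $F\neq0$. Every distribution solution of a linear equation with analytic coefficients and leading coefficient one is a classical analytic solution. This completes the proof.
\end{proof}

By \eqref{eq:ode}, $f$ extends holomorphically to the Riemann surface $\mathcal R$ of the logarithm, on which $\arg x$ ranges over $\R$. We study this extension by rescaling, in the spirit of \cite{Zalcman1975}.

\begin{definition}
An entire function $h\not\equiv0$ is a \emph{local limit} of $f$ if it is the locally uniform limit of functions
\begin{align*}
h_m(z)=C_me^{-\kappa_mz}f(x_m+\rho_mz),
\end{align*}
where $x_m\in\mathcal R$, $C_m,\kappa_m,\rho_m\in\C$, $\rho_m\neq0$ and $\rho_m/x_m\to0$. The point $x_m+\rho_mz$ is taken near $x_m$ on $\mathcal R$.
\end{definition}

The following lemma uses samples close to equality, as \cite{Anosov1964} did for independence.

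\begin{lemma}\label{lem:local}
Under \eqref{eq:hyp}, neither of the following is a local limit of $f$:
\begin{enumerate}
\item[(a)] the function $e^{z^2}$;
\item[(b)] a finite sum $\sum_\zeta q_\zeta(z)e^{\zeta z}$, with nonzero polynomials $q_\zeta$ and at least two distinct exponents $\zeta\in\C$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $v\in H$, summation by parts gives
\begin{align*}
N(v):=\sum_{i=1}^na_iv_{i:n}=\sum_{i=1}^{n-1}(a_{i+1}-a_i)(v_{i+1:n}+\cdots+v_{n:n}),
\end{align*}
which is positive for $v\neq0$. Thus $B=\{v\in H:N(v)\leqslant1\}$ is a compact, permutation-invariant neighborhood of $0$ in $H$. For holomorphic $h$, define $\Lambda_k[h]$ by
\begin{align*}
\int_B\prod_{j=1}^nh(z+tv_j)\dd v=\sum_{k\geqslant0}\Lambda_k[h](z)\,t^k .
\end{align*}
Each $\Lambda_k[h]$ is a polynomial in $h,h',\ldots,h^{(k)}$.

We have $n\widehat I=N(\boldsymbol W)$. By \eqref{eq:joint}, for small $\varepsilon>0$, the measure $\PP(n\widehat I\leqslant\varepsilon,\overline X\in\cdot)$ has a continuous density proportional to
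\begin{align*}
(\varepsilon x)^{n-1}\sum_{k\geqslant0}\varepsilon^kx^k\Lambda_k[f](x).
\end{align*}
These densities span a space of dimension at most $r$. A finite-dimensional space of functions is closed under pointwise limits. Extracting the successive coefficients as $\varepsilon\downarrow0$, we see that the functions $x^k\Lambda_k[f]$ span a space of dimension at most $r$. So there are $k_0$ and constants $c_{kl}$ such that
\begin{align}\label{eq:relation}
\Lambda_k[f](x)=\sum_{l=0}^{k_0}c_{kl}\,x^{l-k}\Lambda_l[f](x),\qquad k>k_0 .
\end{align}
By analytic continuation, this holds on $\mathcal R$.

Since $\sum_jv_j=0$, we have $\Lambda_k[h_m](z)=C_m^ne^{-n\kappa_mz}\rho_m^k\Lambda_k[f](x_m+\rho_mz)$. Hence \eqref{eq:relation} becomes
\begin{align*}
\Lambda_k[h_m](z)=\sum_{l=0}^{k_0}c_{kl}\left(\frac{\rho_m}{x_m+\rho_mz}\right)^{k-l}\Lambda_l[h_m](z).
\end{align*}
Every local limit $h$ therefore satisfies $\Lambda_k[h]\equiv0$ for all $k>k_0$.

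In case (a), $\Lambda_{2k}[h](0)=\int_B(\sum_jv_j^2)^k\dd v/k!$ is positive for every $k$.

In case (b), order $\C$ lexicographically, and let $\zeta>\zeta'$ be the two largest exponents. The only way to write $(n-1)\zeta+\zeta'$ as a sum of $n$ of the exponents is to use $\zeta'$ once and $\zeta$ in the other places. Let $e=(n-1)\deg q_\zeta+\deg q_{\zeta'}$, and let $\ell,\ell'$ be the leading coefficients of $q_\zeta,q_{\zeta'}$. The coefficient of $z^e\exp\{[(n-1)\zeta+\zeta']z\}$ in $\Lambda_k[h](z)$ is
\begin{align*}
n\,\ell^{n-1}\ell'\,\frac{(\zeta'-\zeta)^k}{k!}\int_Bv_1^k\dd v,
\end{align*}
which is nonzero for every even $k$.
\end{proof}

Finally, we recall the Hukuhara--Turrittin theorem \citep[Theorem 19.1]{Wasow1965} in scalar form. A linear equation of order $d$ with rational coefficients has $d$ linearly independent formal solutions at infinity of the form $e^{Q_j}\widehat u_j$. Here, for some integer $p\geqslant1$, each $Q_j$ is a polynomial in $x^{1/p}$ without constant term, and $\widehat u_j\in x^{\sigma_j}\C[[x^{-1/p}]][\log x]$ with $\sigma_j\in\C$. In a sufficiently narrow sector about any direction, there is a basis of solutions $e^{Q_j}u_j$ in which $u_j$ has asymptotic expansion $\widehat u_j$. The same holds at the origin, with $1/x$ in place of $x$.

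\begin{lemma}\label{lem:ray}
Let $f\not\equiv0$ solve \eqref{eq:ode} on $\mathcal R$. There is a closed discrete set $\Theta\subset\R$ with the following property. For each $\theta\notin\Theta$ and each end of the ray $\arg x=\theta$, we can write $f=e^Qu$, where:
\begin{enumerate}
\item[(a)] $Q$ is a polynomial without constant term, in $x^{1/p}$ at infinity and in $x^{-1/p}$ at the origin;
\item[(b)] $|u(x)|$ is bounded by a power of $|x|$ along that end of the ray;
\item[(c)] there are points $x_m$ on the ray, tending to that end, such that $u(x_m+\rho_mz)/u(x_m)\to1$ locally uniformly in $z$ whenever $\rho_m/x_m\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Theta$ consist of the directions in which the leading term of some nonzero difference $Q_i-Q_j$, at either end, is purely imaginary. For $\theta\notin\Theta$, expand $f$ in the basis above and group the terms with equal $Q_j$. Among the groups that occur, one, with exponent $Q$, dominates the others exponentially in a narrow sector about $\theta$. Its formal series is nonzero by linear independence. Keep the terms with the dominant real part of the exponent of $x$ and, among them, those with the highest power of $\log x$. Uniformly in a sector about $\theta$, this gives
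\begin{align*}
u(x)=e^{-Q(x)}f(x)=x^\sigma(\log x)^k\Big[\sum_j\gamma_jx^{{\rm i}\tau_j}+o(1)\Big],
\end{align*}
where $\sigma$ is real and the sum is finite and nonempty, with distinct real $\tau_j$ and nonzero $\gamma_j$. This proves (a) and (b). On the ray, the sum is a nonzero trigonometric polynomial in $\log|x|$. Choosing $x_m$ along which it stays away from zero gives (c).
\end{proof}

\section{The main result}\label{sec:main}

We now combine the information from the two ends of the range of the index.

\begin{theorem}\label{thm:main}
Let $n\geqslant2$, let $X_1,\ldots,X_n$ be i.i.d.\ with an arbitrary law $F$ on $(0,\infty)$, and let $\widehat I$ be the sample Gini coefficient or any other index of Definition \ref{def:index}. Then $\rk(\widehat I,\overline X)<\infty$ if and only if $F$ has finite support or is an extended gamma mixture.
\end{theorem}

\begin{proof}
Sufficiency is clear for finite support and was shown in Example \ref{ex:suff} for extended mixtures. Conversely, assume \eqref{eq:hyp}, and let $f$ be the density given by Proposition \ref{prop:ode}.

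\emph{Step 1: the exponents are linear.} Fix $\theta\notin\Theta$ and an end of the ray, and take $Q$, $u$ and $x_m$ from Lemma \ref{lem:ray}. Suppose that $Q''\not\equiv0$. Then $Q''(x)\sim cx^{q-2}$ and $Q'''(x)=O(|x|^{q-3})$, where $c\neq0$, with $q>0$ at infinity and $q<0$ at the origin. Choose $\rho_m$ with $\rho_m^2Q''(x_m)=2$. Then $\rho_m/x_m=O(|x_m|^{-q/2})\to0$ and, locally uniformly in $z$,
\begin{align*}
Q(x_m+\rho_mz)=Q(x_m)+\rho_mQ'(x_m)z+z^2+O(|\rho_m/x_m|).
\end{align*}
By Lemma \ref{lem:ray}(c), $e^{z^2}$ is a local limit of $f$, contrary to Lemma \ref{lem:local}(a). Hence $Q=0$ at the origin, and $Q(x)=-\lambda(\theta)x$ at infinity for some $\lambda(\theta)\in\C$.

\emph{Step 2: there is a single rate.} The vector $\boldsymbol f=(f,f',\ldots,f^{(d-1)})$ never vanishes on $\mathcal R$, by uniqueness for \eqref{eq:ode}. For $A>0$, let $\Omega_A$ be the set of limit points of $\boldsymbol f(x)/\|\boldsymbol f(x)\|$ as $|x|\to\infty$ with $|\arg x|\leqslant A$. It is a decreasing intersection of nonempty compact connected sets, so it is nonempty and connected.

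Let $w\in\Omega_A$ be the limit along a sequence $y_m$. The coefficients $c_j(1/(y_m+z))$ converge to $c_j(0)$ locally uniformly in $z$. By continuous dependence, $f(y_m+z)/\|\boldsymbol f(y_m)\|$ converges locally uniformly to the solution of
\begin{align*}
h^{(d)}+\sum_{j=0}^{d-1}c_j(0)h^{(j)}=0
\end{align*}
with initial vector $w$. This $h$ is a local limit. By Lemma \ref{lem:local}(b), it equals $q(z)e^{-\lambda z}$ for a polynomial $q$ and a single characteristic root $-\lambda$.

The initial vectors belonging to the different roots form finitely many subspaces of $\C^d$, which meet the unit sphere in disjoint compact sets. By connectedness, $\lambda$ is the same for all $w\in\Omega_A$. Since $\Omega_A$ increases with $A$, it does not depend on $A$ either. Taking $y_m$ on the positive axis gives an $h$ that is real on $\R$, so $\lambda$ is real. Along the sequence of Lemma \ref{lem:ray}(c) at infinity, $f(x_m+z)/f(x_m)\to e^{-\lambda(\theta)z}$. Therefore $\lambda(\theta)=\lambda$ for every $\theta\notin\Theta$.

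\emph{Step 3: polynomial growth.} Let $g(x)=e^{\lambda x}f(x)$. By Steps 1 and 2 and Lemma \ref{lem:ray}(b), $|g|$ is bounded by a power of $|x|$ at both ends of every ray with direction outside $\Theta$. Gronwall's inequality, applied to \eqref{eq:ode} along rays from $|x|=1$, gives an integer $p_0\geqslant1$ such that
\begin{align*}
|g(x)|\leqslant C\exp\{C(|x|^{p_0}+|x|^{-p_0})\}
\end{align*}
on each sector of finite opening, with $C$ depending on the sector. Cover such a sector by finitely many sectors of opening less than $\pi/p_0$ whose boundary directions avoid $\Theta$. In each of them, apply the Phragm\'en--Lindel\"of principle to $x^{-L}g(x)$ on $|x|\geqslant1$ and to $x^Lg(x)$ on $|x|\leqslant1$, with $L$ large. It follows that on every sector of finite opening,
\begin{align}\label{eq:moderate}
|g(x)|\leqslant C(|x|^L+|x|^{-L})\quad\text{for some }C\text{ and }L.
\end{align}

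\emph{Step 4: the form of the density.} Put $\widetilde g(\tau)=g(e^\tau)$, $\tau\in\C$. The coefficients of \eqref{eq:ode} and the function $e^{\lambda x}$ are single-valued. Hence the functions $\widetilde g(\tau+2\pi{\rm i}k)$, $k\in\mathbb Z$, span a space of dimension at most $d$. Let the column vector $\boldsymbol g$ list a basis of this space. The shift by $2\pi{\rm i}$ is invertible on it, so $\boldsymbol g(\tau+2\pi{\rm i})=e^{2\pi{\rm i}M}\boldsymbol g(\tau)$ for some constant matrix $M$.

Then $e^{-\tau M}\boldsymbol g(\tau)$ is a single-valued holomorphic function of $x=e^\tau\in\C\setminus\{0\}$. By \eqref{eq:moderate}, it has polynomial growth at $0$ and at infinity, so its entries are Laurent polynomials. Multiplying by $e^{\tau M}$ shows that $f$ has the form \eqref{eq:egm}, with $\lambda$ real and $\mathcal A\subset\C$ finite.

It remains to check the signs. Let $k(\tau)=e^\tau\widetilde g(\tau)=\sum_\alpha p_\alpha(\tau)e^{\alpha\tau}$. The linear span of the real translates of $k$ is finite-dimensional and closed under differentiation, so it contains each $e^{\alpha\tau}$, $\alpha\in\mathcal A$. Since $k$ is integrable on every half-line $(-\infty,c]$, so is $e^{\alpha\tau}$, and $\operatorname{Re}\alpha>0$. If $\lambda\leqslant0$, then $0\leqslant g\leqslant f$ on $(0,\infty)$, and $k$ is integrable on $\R$. Then $e^{\alpha\tau}$ would be integrable on $\R$, which is impossible. Hence $\lambda>0$.
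\end{proof}

\begin{corollary}
Suppose that $F$ has infinite support and that, for some $n\geqslant2$, $\widehat G_n$ and $\overline X$ are conditionally independent given a variable with finitely many values. Then $F$ is an extended gamma mixture.
\end{corollary}

\begin{remark}
By Theorem \ref{thm:main} and the expansion in Example \ref{ex:suff}, finite rank for the Gini coefficient at one sample size implies finite rank for every scale-invariant statistic at every sample size.
\end{remark}

\section{Independence of an inequality index and the mean forces a gamma population}\label{sec:one}

In this section, we treat rank one for a much larger class of indices. Recall that $I$ is Schur-convex if $I(x)\leqslant I(y)$ whenever $x$ is majorized by $y$. This amounts to symmetry together with the Pigou--Dalton transfer principle. The next theorem covers the Gini, Hoover, Theil and Atkinson indices and the coefficient of variation.

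\begin{theorem}\label{thm:one}
Let $n\geqslant2$. Let $I:(0,\infty)^n\to\R$ be continuous, scale-invariant and Schur-convex, with $I(x)>I(1,\ldots,1)$ for every nonconstant $x$. Let $X_1,\ldots,X_n$ be i.i.d.\ with a nondegenerate law $F$ on $(0,\infty)$. Then $I(X_1,\ldots,X_n)$ and $\overline X$ are independent if and only if $F$ is a gamma law.
\end{theorem}

\begin{proof}
Sufficiency follows from \eqref{eq:joint}. Conversely, assume independence.

\emph{Step 1: the sublevel sets.} For $u>I(1,\ldots,1)$, let $B_u$ be the set of $v\in H$ with $\min_jv_j>-1$ and $I(1+v_1,\ldots,1+v_n)\leqslant u$. Put $\rho=\rho(u)=\sup_{v\in B_u}\|v\|_\infty$. By Schur-convexity, $I$ is nondecreasing along rays from $v=0$. Its minimum on each small sphere about $v=0$ exceeds $I(1,\ldots,1)$. So, as $u\downarrow I(1,\ldots,1)$, the set $B_u$ is eventually compact and $0<\rho\to0$. We consider only such $u$, with $\rho$ small.

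Take $v\in B_u$ with $\|v\|_\infty=\rho$. The sum of the $k$ largest coordinates of $v$ is concave in $k$, vanishes at $k=0$ and $k=n$, and has maximum at least $\rho$. It is thus at least $\rho/n$ for $0<k<n$. Hence $v$ majorizes every $w\in H$ with $\|w\|_\infty\leqslant\rho/n^2$. With $c=1/n^2$, we obtain
\begin{align}\label{eq:sandwich}
\{v\in H:\|v\|_\infty\leqslant c\rho\}\subset B_u\subset\{v\in H:\|v\|_\infty\leqslant\rho\}.
\end{align}
In particular, $p_u=\PP(\boldsymbol W\in B_u)>0$. By independence, for every Borel set $J$,
\begin{align}\label{eq:indep}
\PP(\boldsymbol W\in B_u,\ \overline X\in J)=p_u\,\PP(\overline X\in J).
\end{align}

\emph{Step 2: existence of a density.} Letting $\rho\to0$ in \eqref{eq:indep} shows that every positive point of the support of $\overline X$ is in the support of $F$. The support of $F$ thus contains the average of any $n$ of its positive points, so it is a nondegenerate interval. Fix $K=[y_0,y_1]$, $y_0<y_1$, in its interior. Put $\ell=4y_1\rho$ and
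\begin{align*}
\omega=\inf_{x\in K}F((x-\ell,x+\ell)).
\end{align*}
By compactness, $\omega>0$. Counting disjoint intervals with centers in $K$ gives $\omega\leqslant C\rho$. Here and below, $C$ does not depend on $u$.

Let $x\in K$ and $R=X_1+\cdots+X_{n-1}$. If $|\overline X-x|<\ell/2$ and $\boldsymbol W\in B_u$, then every observation lies in $(x-\ell,x+\ell)$. Also, $|\overline X-x|<\ell/2$ whenever $|X_n-(nx-R)|<\ell$. By \eqref{eq:indep},
\begin{align*}
F((x-\ell,x+\ell))^n\geqslant p_u\,\PP(|\overline X-x|<\ell/2)\geqslant p_u\,\omega\,\PP(y_0<nx-R<y_1).
\end{align*}
The last probability is positive, because $(n-1)x$ is interior to the support of $R$. It is lower semicontinuous in $x$, so it is bounded away from zero on $K$. Taking the infimum over $x$ gives $p_u\leqslant C\omega^{n-1}\leqslant C\rho^{n-1}$.

Let $h=\log(1+c\rho)$ and $J_k=[e^{kh},e^{(k+1)h})$, $k\in\mathbb Z$. If all observations lie in the same $J_k$, then $\boldsymbol W\in B_u$ by \eqref{eq:sandwich}. Therefore
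\begin{align*}
\sum_kF(J_k)^n\leqslant p_u\leqslant Ch^{n-1}.
\end{align*}
So the histograms of the law of $\log X_1$ with mesh $h$ are bounded in $L^n(\R)$ as $h\to0$. By weak compactness, that law has a density in $L^n(\R)$. Hence $F$ has a density $f\in L^n_{\rm loc}(0,\infty)$.

\emph{Step 3: an integral equation.} Let $\E_u$ denote the average over $v$ uniform on $B_u$, and put
\begin{align*}
A_u(x)=\E_u\Big[\prod_{j=1}^nf(x(1+v_j))\Big].
\end{align*}
By \eqref{eq:sandwich}, each $v_j$ has a density that is at most $C/\rho$ and vanishes outside $[-\rho,\rho]$. H\"older's inequality then shows that $A_u$ is continuous on $(0,\infty)$. It also shows that $A_u(x)\to f(x)^n$ as $\rho\to0$ at every $L^n$-Lebesgue point of $f$. By \eqref{eq:joint} and \eqref{eq:indep}, the functions $A_u$ are positive multiples of one another. Consequently, $f$ has a continuous version, and there are constants $\kappa_u>0$ with
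\begin{align}\label{eq:anosov}
A_u(x)=\kappa_uf(x)^n,\qquad x>0 .
\end{align}

\emph{Step 4: a maximum principle.} Since $0<\prod_j(1+v_j)<1$ for $v\in B_u\setminus\{0\}$, there is a real $a_u$ with $\E_u[\prod_j(1+v_j)^{a_u}]=\kappa_u$. Let $O$ be a component of $\{f>0\}$, and let $[x_0,x_1]\subset O$ with $x_0<x_1$. Take $\rho$ so small that $K_\rho=[x_0(1-\rho),x_1(1+\rho)]\subset O$.

For a function $\phi$, let $\Delta\phi$ be $\phi$ minus the affine function that agrees with it at $x_0$ and $x_1$. Put $\chi=\Delta(\log f)-a_u\Delta(\log)$. Affine terms cancel because $\sum_jv_j=0$, so \eqref{eq:anosov} gives, for $x\in[x_0,x_1]$,
\begin{align*}
\E_u\Big[\prod_j(1+v_j)^{a_u}\Big(\exp\Big\{\sum_j[\chi(x(1+v_j))-\chi(x)]\Big\}-1\Big)\Big]=0 .
\end{align*}
Suppose that $\chi$ attains its maximum over $K_\rho$ at some $x\in[x_0,x_1]$. The integrand is then nonpositive, so it vanishes, and $\chi$ is constant near $x$. The set of maximizers in $[x_0,x_1]$ is thus open and closed in that interval, and it contains $x_0$. The same reasoning applies to the minimum.

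Both extremes of $\chi$ over $K_\rho$ are therefore attained in $K_\rho\setminus(x_0,x_1)$. The functions $\Delta(\log f)$ and $\Delta(\log)$ are continuous and vanish at $x_0$ and $x_1$. Hence
\begin{align*}
\sup_{[x_0,x_1]}|\Delta(\log f)-a_u\Delta(\log)|\leqslant(1+|a_u|)\,o(1),\qquad\rho\to0 .
\end{align*}
Since $\Delta(\log)\not\equiv0$ on $[x_0,x_1]$, the numbers $a_u$ stay bounded. Passing to a convergent subsequence gives $f(x)=Cx^{\alpha-1}e^{-\lambda x}$ on $[x_0,x_1]$, for some real $\alpha,\lambda$ and some $C>0$. The constants agree on overlapping intervals, so the formula holds on $O$. Continuity of $f$ forces $O=(0,\infty)$, and integrability gives $\alpha,\lambda>0$.
\end{proof}

\begin{remark}
Steps 2--4 use the index only through \eqref{eq:sandwich} and \eqref{eq:indep}, with some fixed $c>0$. Let $Z$ be continuous on $\R^n$, positively homogeneous of degree one, invariant under a common shift of its arguments, and positive at nonconstant vectors. The small sublevel sets of $Z/\overline X$ are dilates of one bounded neighborhood of $0$ in $H$, so the theorem also holds for $Z/\overline X$. This is the type of statistic that \cite{LinStoyanov2022} treat under a positive continuous density.
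\end{remark}

\section{Illustrative applications}\label{sec:appl}

We first return to the bias. Assume that $\mu=\E(X_1)<\infty$, fix $k\geqslant2$, and let $n\geqslant k$ vary. Write $S_k$ and $\widehat G_k$ for the total and the Gini coefficient of $k$ observations. For a bounded Borel function $\varphi$ on $[0,1]$, define
\begin{align*}
G_\varphi=\frac{\E[S_k\,\varphi(\widehat G_k)]}{k\mu}.
\end{align*}
Its natural estimator $\widehat G_{\varphi,n}$ is the average of $S_k\varphi(\widehat G_k)$ over all subsamples of size $k$, divided by $k\overline X$. The choice $\varphi(u)=u$ gives $G$ and $\widehat G_n$. For ordinary gamma mixtures, Corollary 2.4 of \cite{VilaQuintino2026}, which extends the formula of \cite{VilaSaulo2025}, separates the index from the sample size:
\begin{align}\label{eq:finitebias}
\E(\widehat G_{\varphi,n})-G_\varphi=\sum_{j=1}^{J}c_j(\varphi)\,d_j(n)\qquad\text{for all }\varphi\text{ and all }n\geqslant k .
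\end{align}
Here $J$ is finite, and $J$, $c_j$ and $d_j$ may depend on $F$ and $k$.

\begin{corollary}\label{cor:bias}
Let $F$ be a law on $(0,\infty)$ with finite mean, and fix $k\geqslant2$. A representation \eqref{eq:finitebias} exists if and only if $F$ has finite support or is an extended gamma mixture. The least possible $J$ is $\rk(\widehat G_k,S_k)-1$.
\end{corollary}

\begin{proof}
Let $\nu=\E[\varphi(\widehat G_k)\one_{\{S_k\in\cdot\}}]$ and $\ell_\nu(t)=\int se^{-ts}\nu({\rm d}s)$, and let $\mathscr L$ be the Laplace transform of $F$. As in \cite{Baydil2025}, the identity $1/S=\int_0^\infty e^{-tS}\dd t$ gives
\begin{align*}
\E(\widehat G_{\varphi,n})=\frac nk\int_0^\infty\ell_\nu(t)\mathscr L^{n-k}(t)\dd t,
\qquad G_\varphi=\frac{\ell_\nu(0)}{k\mu}.
\end{align*}
Thus the bias sequence is a linear function of $\nu$. It vanishes for constant $\varphi$.

Conversely, suppose that it vanishes. After subtracting a constant from $\varphi$, we may assume that $G_\varphi=0$. Then $\int_0^\infty\ell_\nu\mathscr L^j\dd t=0$ for all integers $j\geqslant0$. The function $\ell_\nu$ is integrable, and $\mathscr L$ maps $[0,\infty)$ homeomorphically onto $(0,1]$. By the Weierstrass theorem, $\ell_\nu=0$, and so $\nu=0$.

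The kernel of the linear map is therefore spanned by the law of $S_k$. The bias sequences form a space of dimension $\rk(\widehat G_k,S_k)-1$, and Theorem \ref{thm:main} completes the proof.
\end{proof}

\begin{example}
The functions $e^{-\lambda x}x^{\alpha-1}(\log x)^j$ are linearly independent for distinct triples $(\lambda,\alpha,j)$. A finite gamma mixture with two different rates is therefore not of the form \eqref{eq:egm}. Neither is a log-normal or a Pareto law, since these have no positive exponential moment. For all these populations, $\rk(\widehat G_n,\overline X)=\infty$ for every $n\geqslant2$, and, when the mean is finite, no formula \eqref{eq:finitebias} exists.
\end{example}

In an ordinary mixture, the rank also bounds the number of income classes. Let $k\mathcal A$ denote the set of sums of $k$ elements of $\mathcal A$, with repetition allowed.

\begin{proposition}\label{prop:count}
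For an ordinary gamma mixture with set of shapes $\mathcal A$ and any index of Definition \ref{def:index},
\begin{align*}
(n-1)(|\mathcal A|-1)+1\leqslant|(n-1)\mathcal A|\leqslant\rk(\widehat I,\overline X)\leqslant|n\mathcal A| .
\end{align*}
\end{proposition}

\begin{proof}
Let $\Gamma$ be the sum of the shapes of the $n$ sampled classes. Given $\Gamma=\gamma$, the total is gamma with shape $\gamma$ and is independent of $U$. These gamma laws are linearly independent. Hence the rank is the dimension of the span of the conditional laws of $U$, which is at most $|n\mathcal A|$.

The variable $U$ is comparable to one minus the largest share. Given the labels, one minus the share of an observation of shape $\alpha$ has the ${\rm Beta}(\gamma-\alpha,\alpha)$ law. For $\gamma=\max\mathcal A+\gamma'$ with $\gamma'\in(n-1)\mathcal A$, it follows that $\PP(U\leqslant\varepsilon\mid\Gamma=\gamma)\asymp\varepsilon^{\gamma'}$ as $\varepsilon\to0$. Laws with distinct exponents are linearly independent, which gives the middle inequality. For the first, start from $n-1$ copies of the smallest shape and raise one summand by one step at a time. This produces $(n-1)(|\mathcal A|-1)+1$ distinct sums.
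\end{proof}

\begin{example}
Let $\mathcal A=\{\alpha,\alpha+1\}$. Given $\Gamma=n\alpha+1$, the shares $y_1,\ldots,y_n$ have density proportional to $(\sum_jy_j)\prod_jy_j^{\alpha-1}=\prod_jy_j^{\alpha-1}$. This is also their law given $\Gamma=n\alpha$. Two of the $n+1$ conditional laws coincide, so the rank is exactly $n$ and the lower bound is attained.
\end{example}

\section{Concluding remarks}\label{sec:concl}

We have determined the positive populations for which the sample Gini coefficient and the sample mean have a joint law of finite rank. Apart from finitely supported laws, they are the extended gamma mixtures. A common rate is thus necessary for this structure, and the same class is exactly where the finite bias formula \eqref{eq:finitebias} holds. At rank one, the gamma characterization holds without a density assumption for all the indices of Theorem \ref{thm:one}.

Two questions are left open. First, for ranks above one, our proof uses the linearity of the index near complete inequality, so it does not cover the coefficient of variation or the Theil index. Second, we have assumed identically distributed observations. For $n=2$ this cannot be dropped. If $X_1$ and $X_2$ are independent with densities proportional to $x^{\alpha-1}e^{-x}(1+e^{-x})$ and $x^{\alpha-1}e^{-x}(1-e^{-x})$, their symmetrized joint density is proportional to $(xy)^{\alpha-1}e^{-(x+y)}(1-e^{-(x+y)})$. So $\widehat G_2$ is independent of the total, although neither variable is gamma. We do not know whether such examples exist for $n\geqslant3$.

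\end{document}
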